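# The Critical Initialization Scale for Nonparametric Regression by Two-Layer Neural Networks Trained with Preconditioned Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li showed that early-stopped Preconditioned Gradient Descent (PGD) trains a two-layer ReLU network to the minimax rate $n^{-ds'/(ds'+d-1)}$ over the interpolation space $[\mathcal H_K]^{s'}$, $s'\ge3$. Their Gaussian initialization has scale $\kappa=\Theta(1)$, so the neurons of a network of large width $m$ hardly move. We ask how small $\kappa$ can be. For covariates uniform on the sphere in $\mathbb R^d$, $d\ge5$, and polynomially large width and auxiliary sample, we prove that PGD keeps its guarantee if and only if
$$\kappa\sqrt m\ \gtrsim\ n^{\frac{ds'-5}{2d(ds'+d-1)}}.$$
For the single pair $(d,s')=(5,3)$ we determine only the exponent. The critical scale is below $n^{1/(2d)}$, far smaller than the scales covered by linearization arguments. It nevertheless diverges, so the guarantee does not extend to the mean-field regime. Just below the critical scale we determine the risk up to constants, and affine functions are hardest targets. The cause is geometric. PGD translates each ray of initial weights rigidly, and the translated rays can meet in a focus. A Kakeya-type estimate shows that no configuration of rays is worse than a point focus.

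**Keywords:** Nonparametric Regression, Preconditioned Gradient Descent, Initialization Scale, Lazy Training, Minimax Optimal Rate

## 1. Introduction

Minimax rates for neural networks with algorithmic guarantees are usually proved through the Neural Tangent Kernel (NTK) of Jacot et al. (2018). One shows that the network stays close to its linearization, and then applies kernel theory. Examples include Nguyen and Mücke (2023), Li et al. (2024) and Zhou et al. (2026).

Chizat et al. (2019) observed that the accuracy of the linearization is governed by a scale parameter. For a ReLU network with output factor $m^{-1/2}$ and initial weights $\mathcal N(0,\kappa^2I_d)$, this parameter is
$$\rho:=\kappa\sqrt m.$$
Training is lazy when $\rho\to\infty$. The regime $\rho\asymp1$ is the mean-field regime, in which features are learned. Boix-Adserà and Littwin (2023) found the scale needed for a general smooth model to follow its linearization. The scale needed for statistical optimality can be quite different.

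We study this second scale for the PGD algorithm of Yang and Li (2024). Their preconditioner is computed once from the initial activation patterns, so it is the same matrix for every $\kappa$. It is therefore natural to ask: **how far can the initialization be shrunk before PGD loses the minimax rate, and can PGD reach the mean-field regime?** We give a necessary and sufficient condition on $\rho$, and the second question has a negative answer.

At a high level, PGD gives the same displacement, up to sign, to all neurons with the same initial direction. A fraction $\rho^{-d}$ of the neurons start so close to the origin that the displaced rays can cross. These neurons leave a singularity in the network function, whose $L^2$-mass above frequency $k$ is at worst of order $\rho^{-d}k^{-5/2}$. Early stopping corrects only low frequencies, and the remaining error sets the critical scale. At much smaller $\rho$ a second obstruction appears: neurons on one ray receive gradients that cancel, and high-frequency components of the target become invisible.

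Section 2 gives the setup and Section 3 summarizes the results. Section 4 describes PGD, Section 5 states the theorems, and Section 6 derives them from technical results proved in the appendix. Section 7 concludes.

**Notations.** Let $\mathcal X=\mathbb S^{d-1}$, with uniform probability measure $P$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$, and $\|f\|_a=\|(1-\Delta)^{a/2}f\|_{L^2(P)}$ for the norm of the Sobolev space $H^a$. Vector fields are treated componentwise. The projection onto spherical harmonics of degree at most $\ell$ is $\Pi_\ell$. The subscript $P_n$ marks empirical norms and inner products. Constants may depend on the fixed parameters $d,s,\mu_0,\sigma_0,\eta,c_T,C_T$ introduced below, and $n$ is always sufficiently large.

## 2. Problem Setup

### 2.1 Two-Layer Neural Network

As in Yang and Li (2024), $d\ge5$ is fixed. We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$, where the $x_i$ are i.i.d. from $P$. The $\xi_i$ are i.i.d., centered, independent of everything else, and sub-Gaussian with variance proxy $\sigma_0^2$. This class of noise laws contains $\xi_i\equiv0$. The network and its risk are
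$$f(\mathbf W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r\cdot x),\qquad \sigma(t)=\max\{t,0\},\qquad \mathcal R(f)=\|f-f^*\|_0^2 .$$

### 2.2 Kernel and Target Function

The NTK is $K(x,x')=\frac{x\cdot x'}{2\pi}(\pi-\arccos x\cdot x')$, with integral operator $T_K$. Fix $s\ge1$ and set $s'=s+2$. Let $K^{(s)}$ be the kernel of $T_K^s$. The integral kernel $K^{(\mathrm{int})}=K^{(s')}$ has reproducing kernel Hilbert space $\mathcal H:=[\mathcal H_K]^{s'}$, and we assume $\|f^*\|_{\mathcal H}\le\mu_0$. Put
$$\tau=\frac{ds'}2,\qquad k_n=n^{\frac1{2\tau+d-1}},\qquad \varepsilon_n=k_n^{-\tau},\qquad T_n=\varepsilon_n^{-2}.$$
The space $\mathcal H$ consists of the functions in $H^\tau$ whose odd part is linear, and $\|\cdot\|_{\mathcal H}\asymp\|\cdot\|_\tau$ (Appendix A). The minimax rate is $\varepsilon_n^2=k_n^{d-1}/n$. We have $\tau\ge d+5/2$, with equality only for $(d,s)=(5,1)$.

## 3. Summary of Main Results

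The critical scale is
$$\rho_n^*:=k_n^{(\tau-5/2)/d}=n^{\frac{ds'-5}{2d(ds'+d-1)}}=\varepsilon_n^{-\frac1d\left(1-\frac5{ds'}\right)}.$$

**Table 1.** Scales at which the minimax rate is proved. In each row, $\varepsilon_n^2$ is the minimax rate of the model in that work. Logarithms are omitted in the second and third rows.

| Work | Network and training | Scale | Necessary? |
|---|---|---|---|
| Yang and Li (2024) | ReLU, PGD | $\rho\gtrsim\varepsilon_n^{-25/2}$ | not addressed |
| Yang and Li (2026) | ReLU with channel attention, gradient descent | $\rho\gtrsim\varepsilon_n^{-3}$ | not addressed |
| Nguyen and Mücke (2023) | smooth activation, gradient descent | $\rho\gtrsim\varepsilon_n^{-1}$ | not addressed |
| Theorem 5.1 | ReLU, PGD | $\rho\gtrsim\varepsilon_n^{-\frac1d(1-\frac5{ds'})}$ | yes |

The earlier works keep $\kappa$ fixed, so their width conditions control both the nonlinearity and the sampling error of the neurons. We separate the two effects by taking the width polynomially large and varying $\kappa$. We do not claim a smaller width.

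## 4. Training by Preconditioned Gradient Descent

We use the algorithm of Yang and Li (2024) without change. Let $g_1,\dots,g_{m/2}$ be i.i.d. $\mathcal N(0,I_d)$. Set $w_{2r-1}(0)=w_{2r}(0)=\kappa g_r$, with fixed signs $a_{2r-1}=-a_{2r}\in\{\pm1\}$.

Let $\mathbf Z_{\mathbf S}(t)\in\mathbb R^{md\times n}$ have blocks $m^{-1/2}a_r\mathbf 1\{w_r(t)\cdot x_i\ge0\}x_i$. Define $\mathbf Z_{\mathbf Q}(0)$ in the same way from an independent sample $q_1,\dots,q_N\sim P$. With $f_t=f(\mathbf W(t),\cdot)$ and a fixed $\eta\in(0,8)$, PGD is
$$\mathbf W(t+1)=\mathbf W(t)-\frac\eta n\mathbf M\mathbf Z_{\mathbf S}(t)\,[f_t(x_i)-y_i]_i,\qquad \mathbf M=\frac1{N^2}\mathbf Z_{\mathbf Q}(0)[K^{(s)}(q_i,q_j)]_{ij}\mathbf Z_{\mathbf Q}(0)^\top .$$
Their stopping time is of order $T_n$ with high probability (Yang and Li, 2024, Theorem 5.1). We therefore fix $0<c_T<C_T$ and let $\mathcal T_n$ be the set of integers in $[c_TT_n,C_TT_n]$.

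PGD has an exact description in $\mathcal H$. For $h,\psi\in\mathcal H$, define
$$\widehat V_h(w)=\frac1N\sum_{i=1}^N\mathbf 1\{w\cdot q_i\ge0\}\,q_i\,(T_K^{-1}h)(q_i),$$
$$\widehat F(h)(x)=\frac1m\sum_{r\le m/2}\sum_\pm\pm\,\sigma\big((\rho g_r\pm\widehat V_h(g_r))\cdot x\big),$$
$$\widehat J(h)\psi(x)=\frac1m\sum_{r\le m/2}\sum_\pm\mathbf 1\{(\rho g_r\pm\widehat V_h(g_r))\cdot x\ge0\}\,\widehat V_\psi(g_r)\cdot x .$$

**Lemma 4.1.** Let $h_0=0$, and define $h_{t+1}$ by $\langle h_{t+1}-h_t,\psi\rangle_{\mathcal H}=-\eta\langle\widehat F(h_t)-y,\widehat J(h_t)\psi\rangle_{P_n}$ for all $\psi$. Then the $r$-th pair of neurons is at $m^{-1/2}(\rho g_r\pm\widehat V_{h_t}(g_r))$, and $f_t=\widehat F(h_t)$.

*Proof.* Let $Bh=N^{-1}\mathbf Z_{\mathbf Q}(0)[(T_K^{-1}h)(q_i)]_i$. Its $r$-th block is $m^{-1/2}a_r\widehat V_h(w_r(0))$. Since $T_K^{-1}:\mathcal H\to\mathcal H_{K^{(s)}}$ is unitary, $\mathbf M=BB^*$. If $\mathbf W(t)=\mathbf W(0)+Bh_t$, then $f_t=\widehat F(h_t)$ and $\mathbf Z_{\mathbf S}(t)^\top B\psi=[\widehat J(h_t)\psi(x_i)]_i$. The update then gives $\mathbf W(t+1)=\mathbf W(0)+Bh_{t+1}$. ∎

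The displacement $\widehat V_h(g)$ depends only on $g/|g|$. This is the rigid translation of rays mentioned in the introduction.

## 5. Main Results

Throughout, $m,N\ge n^{C_0}$ for a sufficiently large constant $C_0$, and $\kappa=\rho/\sqrt m$.

### 5.1 The Critical Scale

**Theorem 5.1.** Suppose $(d,s)\ne(5,1)$, and let $\rho=\rho_n>0$ be any sequence. The following are equivalent.

1. For some $C$, $\Pr[\max_{t\in\mathcal T_n}\mathcal R(f_t)>C\varepsilon_n^2]\to0$ uniformly over the targets and noise laws of Section 2.
2. The same holds with $\min$ in place of $\max$.
3. $\liminf_n\rho_n/\rho_n^*>0$.

This follows from two more precise statements. Call an integer $t$ *admissible* if $1\le t\le C_TT_n$ and $\rho\ge C_1t^{1/(2\tau)}\log(2t)$, where $C_1$ is a sufficiently large constant.

**Theorem 5.2.** With probability at least $1-C/n$, every admissible $t$ satisfies
$$\mathcal R(f_t)\lesssim\frac1t+\rho^{-2d}\,t^{-\frac5{ds'}}.\tag{1}$$
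Suppose also that $f^*$ is affine, with nonzero constant and linear parts. On the same event, $\mathcal R(f_t)\gtrsim\rho^{-2d}t^{-5/(ds')}$ for every admissible $t$ at which the second term of (1) is at least the first. For this lower bound, $C_1$ and the implicit constant may depend on $f^*$.

**Theorem 5.3.** Suppose $(d,s)\ne(5,1)$, $0<\rho\le k_n\log^2n$, and $\xi_i\equiv0$. There is a target with $\|f^*\|_{\mathcal H}\le\mu_0$, depending on $n$ and $\rho$, such that with probability at least $1-C/\log n$,
$$\min_{t\in\mathcal T_n}\mathcal R(f_t)\ge n^{c}\varepsilon_n^2 ,$$
where $c>0$ is a constant.

### 5.2 Significance of the Main Results

**The cost of a subcritical scale.** For $\rho\ge k_n\log^2n$, $t\in\mathcal T_n$ and every noise law, Theorem 5.2 gives
$$\mathcal R(f_t)\lesssim\varepsilon_n^2\big(1+(\rho_n^*/\rho)^{2d}\big).$$
An affine target attains the second term when it dominates. For $(d,s)\ne(5,1)$, $\rho_n^*$ is polynomially larger than $k_n$, so the transition lies inside this range and occurs with noisy labels. We use noiseless labels only to rule out the much smaller scales of Theorem 5.3.

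**The role of Gaussian initialization.** The critical scale comes from neurons with small initial norm. Removing them changes neither $K$ nor the law of $\mathbf M$. For $(d,s)\ne(5,1)$, it lowers the critical scale by a power of $n$.

**Corollary 5.4.** Replace the Gaussian law of $g_r$ by a rotation-invariant law for which $|g_r|$ has a smooth density with compact support in $(0,\infty)$. Then statement 1 of Theorem 5.1 holds if $\rho\ge k_n\log^2n$. Statement 2 fails if $\rho\le k_n^{1-\delta}$ for a fixed $\delta>0$. Both conclusions also hold for Gaussian initialization when $(d,s)=(5,1)$, in which case $\rho_n^*=k_n$.

## 6. Roadmap of Proofs

### 6.1 Basic Definitions

For $w\in\mathbb R^d\setminus\{0\}$, let
$$\mathcal Ce(w)=\int\sigma(w\cdot x)e(x)\,dP(x),\qquad \mathcal De(w)=\nabla\mathcal Ce(w)=\int\mathbf 1\{w\cdot x\ge0\}\,x\,e(x)\,dP(x).$$
Norms and adjoints refer to the restrictions to $\mathcal X$. Then $T_K=\mathcal D^*\mathcal D$. The population displacement is $V_h=\mathcal DT_K^{-1}h$, so that $\mathcal D^*V_h=h$. Appendix A gives, for real $a$,
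$$\|\mathcal D^*A\|_{a+d/2}\lesssim\|A\|_a,\quad \|V_h\|_a\lesssim\|h\|_{a+d/2},\quad \|V_h\|_\infty\lesssim\|h\|_d,\quad \|V_h\|_{C^1}\lesssim\|h\|_{d+3/2}.\tag{2}$$

Write $\rho g=zu$, where $u\sim P$ and $z$ has density $p(z)=c_d\rho^{-d}z^{d-1}e^{-z^2/(2\rho^2)}$. Define
$$F_z(h)(x)=\frac12\sum_\pm\pm\int\sigma\big((zu\pm V_h(u))\cdot x\big)\,dP(u),$$
$$J_z(h)\psi(x)=\frac12\sum_\pm\int\mathbf 1\{(zu\pm V_h(u))\cdot x\ge0\}\,V_\psi(u)\cdot x\,dP(u).$$
Set $F=\int F_z\,p\,dz$ and $J=\int J_z\,p\,dz$. Increments of $F_z$ are integrals of $J_z$ along segments, and $J_z(0)=I$. The identity $\sigma(t)=(t+|t|)/2$ shows that $F(h)-h$ and $J(h)\psi-\psi$ are even functions of $x$.

If $h$ is affine, then $V_h(u)=bu+v$. Here $b$ is a positive multiple of the constant part of $h$, and $v\cdot x/2$ is the linear part. For linear $h$, the symmetry $u\mapsto-u$ gives $F(h)=h$.

For a constant $U$ chosen in Lemma 6.4, let $\mathcal U=\{h\in\mathcal H:\|h\|_{d+3/2}\le U\}$. Fix $z_0\ge2\mu_0$ sufficiently large in terms of $U$. We decompose
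$$F(h)=h+R(h)+S(h),\qquad S(h)=\int_0^{z_0}F_z(h)\,p(z)\,dz .$$
In the same way, $J(h)=I+R'(h)+S'(h)$, where $S'(h)=\int_0^{z_0}J_z(h)\,p\,dz$.

Finally, for $k\ge1$ put $\|\psi\|_{(k)}=\|\psi\|_0+k^{-\tau}\|\psi\|_{\mathcal H}$. By interpolation,
$$\|\psi\|_a\lesssim k^a\|\psi\|_{(k)},\qquad 0\le a\le\tau.\tag{3}$$

### 6.2 Detailed Roadmap and Key Technical Results

First, the finite network follows gradient descent in $\mathcal H$ on $L(h)=\frac12\|F(h)-y\|_{P_n}^2$. Let $\zeta(\delta)=\delta\log(2+1/\delta)$. In Lemmas 6.1, 6.6 and 6.7, $\rho$ is bounded below by an arbitrary fixed $\rho_0>0$.

**Lemma 6.1.** For all $h,h',\psi\in\mathcal H$,
$$\|J(h)\psi\|_\infty^2\le\tfrac1{20}\|\psi\|_{\mathcal H}^2,\qquad \|(J(h)-J(h'))\psi\|_\infty\lesssim\zeta(\|h-h'\|_{\mathcal H})\|\psi\|_{\mathcal H}.\tag{4}$$
With probability at least $1-C/n$, whenever $\|h_t\|_{\mathcal H}\le n$,
$$\|f_t-F(h_t)\|_\infty\le n^{-5},\qquad \|h_{t+1}-h_t+\eta\nabla L(h_t)\|_{\mathcal H}\le n^{-5}.\tag{5}$$

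Second, we control the nonlinear terms. The last inequality below is the Kakeya-type estimate.

**Theorem 6.2.** There is $\Lambda=\Lambda(U)\ge1$ such that for $\rho\ge1$, $h\in\mathcal U$, $\psi\in\mathcal H$ and $\ell\ge1$,
$$\|R'(h)\psi\|_a\le\Lambda\rho^{-1}\|\psi\|_{a+1}\qquad(0\le a\le d/2),\tag{6}$$
$$\|R(h)\|_a\le\Lambda\rho^{-1}\|h\|_{a+1}\ \ (0\le a\le\tau-1),\qquad \|R(h)\|_\tau\le\Lambda\|h\|_\tau,\qquad \|R(h)\|_{-2}\le\Lambda\rho^{-2},\tag{7}$$
$$\Pr[z\le z_0]+\|S(h)\|_\infty\le\Lambda\rho^{-d},\qquad \|(I-\Pi_\ell)S(h)\|_0\le\Lambda\rho^{-d}\ell^{-5/2}.\tag{8}$$

Third, PGD tracks a polynomial $h^\circ$ that solves $F(h)=f^*$ up to frequency $k$. For an admissible $t$, write
$$k=t^{1/(2\tau)},\qquad \gamma=\Lambda k/\rho,\qquad \mathcal E=k^{-\tau}+\Lambda\rho^{-d}k^{-5/2}.$$
Taking $C_1$ large in terms of $\Lambda$ makes $\gamma\log(2t)$ as small as we wish. In particular,
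$$k^{d+5/2}\mathcal E\le2.\tag{9}$$

**Lemma 6.3.** Let $E(h)=J(h)-I$. With probability at least $1-C/n$, for all admissible $t$, $h\in\mathcal U$ and $\psi\in\mathcal H$,
$$\|\psi\|_{(k)}\asymp\|\psi\|_{P_n}+k^{-\tau}\|\psi\|_{\mathcal H},\qquad |\langle\xi,\psi\rangle_{P_n}|\lesssim\varepsilon_n\|\psi\|_{(k)},$$
$$\|E(h)\psi\|_0+\|E(h)\psi\|_{P_n}+\varepsilon_n^{-1}|\langle\xi,E(h)\psi\rangle_{P_n}|\lesssim\gamma\|\psi\|_{(k)}.$$
The implicit constants do not depend on $U$.

**Lemma 6.4.** For suitable $U$ and $C_1$, each admissible $t$ has a deterministic $h^\circ\in\mathcal H$ with
$$h^\circ=\Pi_k\big(f^*-R(h^\circ)-S(h^\circ)\big),\quad \|h^\circ\|_{d+3/2}\le U-1,\quad k^{-\tau}\|h^\circ\|_{\mathcal H}+\|F(h^\circ)-f^*\|_0\lesssim\mathcal E.\tag{10}$$
With probability at least $1-C/n$, for all admissible $t$,
$$h_t\in\mathcal U,\qquad \|h_t-h^\circ\|_{(k)}+\|F(h^\circ)-f^*\|_{P_n}\lesssim\mathcal E .$$

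Fourth, an affine target creates a focus. The translated rays $zu-V_{f^*}(u)=(z-b)u-v$ all pass through $-v$, and a smooth correction cannot hide this.

**Lemma 6.5.** Let $f^*$ be affine with nonzero constant and linear parts. There are $C_2,c_2>0$ with the following property. Suppose $\rho,k,A\ge1$, $\ell=C_2Ak$, $h\in\mathcal U$, and
$$\|F(h)-f^*\|_0+k^{-\tau}(1+\|h\|_{\mathcal H})\le A\rho^{-d}k^{-5/2},\qquad \|h-f^*\|_d\le c_2/\ell .$$
Then $\|F(h)-f^*\|_0\gtrsim\rho^{-d}\ell^{-5/2}$.

The last two results handle times that are not admissible.

**Lemma 6.6.** Let $Q(h)=\frac12\|F(h)-f\|_{P_n}^2$ for some function $f$, and let $\omega\ge n^{-5}$. Suppose $\|h_{j+1}-h_j+\eta\nabla Q(h_j)\|_{\mathcal H}\le\omega$ for $t_1\le j<t$, and $Q_*:=Q(h_{t_1})+t\omega^2\le\log^{-3}n$. Then $Q(h_t)\lesssim Q_*$ and $\|h_t-h_{t_1}\|_{\mathcal H}^2\lesssim tQ_*$.

**Lemma 6.7.** Fix a nonzero linear function $f_0$ and $\vartheta_0\in(0,1]$. There is $c_3>0$ such that, for every large $\ell$, some even function $e$ satisfies
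$$\|e\|_{\mathcal H}\le\mu_0/2,\qquad \|e\|_0\asymp\ell^{-\tau},\qquad \|e\|_{-\tau}\lesssim\ell^{-\tau-d/2-1},$$
and the following bound. If $\|h-\vartheta f_0\|_{\mathcal H}\le c_3$ for some $\vartheta\in[\vartheta_0,1]$, then for every integer $r\ge1$,
$$|\langle J(h)\psi,e\rangle|\le C_r(\rho/\ell)^r\|\psi\|_{\mathcal H}.$$

### 6.3 Proofs of the Main Results

We work on the events of Lemmas 6.1, 6.3 and 6.4 whenever they apply. By (5), it suffices to bound $\|F(h_t)-f^*\|_0$.

**Proof of Theorem 5.2.** The set $\mathcal U$ is convex, so Lemmas 6.3 and 6.4 give $\|F(h_t)-F(h^\circ)\|_0\lesssim\|h_t-h^\circ\|_{(k)}\lesssim\mathcal E$. Together with (10), this proves (1).

Now let $f^*$ be affine and $k^{-\tau}\le\rho^{-d}k^{-5/2}$. The first hypothesis of Lemma 6.5 holds for $h_t$ with a constant $A$ that does not depend on $C_1$. Summing (8) over dyadic frequencies gives
$$\|\Pi_kS(h)\|_a\lesssim\Lambda\rho^{-d}k^{a-5/2},\qquad a>5/2.\tag{11}$$
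Since $\Pi_kf^*=f^*$, equations (3), (10) and (11) yield
$$\|h_t-f^*\|_d\lesssim k^d\big(\|h_t-h^\circ\|_{(k)}+\mathcal E\big)+\|R(h^\circ)\|_d.\tag{12}$$
By (7), the right side is $O(\rho^{-d}k^{d-5/2}+\rho^{-1})=O(1/(C_1k))$. The second hypothesis of Lemma 6.5 thus holds for large $C_1$, and the lower bound follows. ∎

**Proof of Theorem 5.3.** Let $\delta\in(0,1/(2\tau)]$ be a small constant.

*Case 1: $\rho\le\rho_0$.* By Lemma 4.1, the even part of $f_t$ is bounded by $\rho m^{-1}\sum_r|g_r|$ for every $t$. This is $O(\rho)$ with probability at least $1-C/n$. If the constant $\rho_0$ is small, a nonzero constant target therefore has risk bounded away from zero.

*Case 2: $\rho_0\le\rho\le k_n^{1-2\delta}$.* Take $f_0$ linear with $\|f_0\|_{\mathcal H}=\mu_0/2$. Let $\lambda$ be the eigenvalue of $T_K^{s'}$ on linear functions. Apply Lemma 6.7 with $\vartheta_0=\eta\lambda$ and $\ell=k_n^{1-\delta}$, and let $f^*=f_0+e$. For large $r$, the last bound of that lemma is at most $n^{-5}\|\psi\|_{\mathcal H}$.

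Put $\omega_0=n^{-1/2}\log n$. The function $J(h)\psi$ is an average of functions $\mathbf 1\{w\cdot x\ge0\}V_\psi(u)\cdot x$. By (A4) and Markov's inequality, with probability at least $1-C/\log n$,
$$|\langle J(h)\psi,f\rangle_{P_n}-\langle J(h)\psi,f\rangle|\le\omega_0\|f\|_0\|\psi\|_{\mathcal H}\tag{13}$$
for all $h,\psi$ and both $f\in\{f_0,e\}$.

We first show that the linear part is learned quickly. Let $\bar h_j=(1-(1-\eta\lambda)^j)f_0$ and $\Delta_j=h_j-\bar h_j$. The first step is $h_1=\eta T_K^{s'}f^*+O(\omega_0)$ in $\mathcal H$. Also $\|T_K^{s'}e\|_{\mathcal H}\asymp\|e\|_{-\tau}\lesssim n^{-1/2}$, because $2\tau\delta\le1$. Hence $\|\Delta_1\|_{\mathcal H}\lesssim\omega_0$.

For $j\ge1$ with $\|\Delta_j\|_{\mathcal H}\le c_3$, write the residual as
$$F(h_j)-f^*=\big(F(h_j)-F(\bar h_j)\big)+(\bar h_j-f_0)-e.$$
By parity, $\langle J(h)\psi,f_0\rangle=\langle\psi,f_0\rangle=\lambda\langle\psi,f_0\rangle_{\mathcal H}$. So (4), (5), (13) and Lemma 6.7 give
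$$\Delta_{j+1}=(I-\eta\Sigma_j)\Delta_j+O\big(\|\Delta_j\|_{\mathcal H}\,\zeta(\|\Delta_j\|_{\mathcal H})+\omega_0\big).$$
Here $\Sigma_j$ is the self-adjoint operator with $\langle\Sigma_j\psi,\psi\rangle_{\mathcal H}=\|J(h_j)\psi\|_{P_n}^2$, and $0\le\eta\Sigma_j\le I$. By induction, $\|\Delta_j\|_{\mathcal H}\lesssim j\omega_0$ up to $t_1=\lceil\log n/(\eta\lambda)\rceil$. Thus $\|h_{t_1}-f_0\|_{\mathcal H}\lesssim n^{-1/2}\log^2n$.

As long as $\|h_j-f_0\|_{\mathcal H}\le c_3$, Lemma 6.6 applies with $f=f_0$ and $\omega=C\ell^{-\tau}\omega_0$. For $t\le C_TT_n$,
$$tQ_*\lesssim\frac{T_n\log^4n}n\big(1+T_n\ell^{-2\tau}\big)\lesssim k_n^{2-d}\log^4n\to0.$$
By induction, the iterates stay in this ball up to time $C_TT_n$. Integrating the bound of Lemma 6.7 along the segment from $f_0$ to $h_t$ gives $\langle F(h_t)-f^*,e\rangle=-\|e\|_0^2+O(n^{-5})$. Hence $\mathcal R(f_t)\gtrsim\ell^{-2\tau}=k_n^{2\tau\delta}\varepsilon_n^2$ on $\mathcal T_n$.

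*Case 3: $k_n^{1-2\delta}\le\rho\le k_n\log^2n$.* Take an affine target as in Lemma 6.5. The time $t_1=\lfloor T_n^{1-3\delta}\rfloor$ is admissible. Let $k,\gamma,\mathcal E,h^\circ$ refer to $t_1$, and put $A_0=k_n^{3\tau\delta}$. Then $\gamma\to0$. Since $\tau>d+5/2$, we also have $\mathcal E\asymp\rho^{-d}k^{-5/2}$ for small $\delta$.

Apply Lemma 6.6 with $f=f^*$ and $\omega=n^{-5}$. Lemmas 6.3 and 6.4 give $Q_*\lesssim\mathcal E^2$. Therefore, inductively for $t_1\le t\le C_TT_n$,
$$\|F(h_t)-f^*\|_{P_n}\lesssim\mathcal E,\qquad \|h_t\|_{\mathcal H}\lesssim\sqrt{T_n}\,\mathcal E\asymp A_0k^\tau\mathcal E=o(n).$$
In particular, each step has length $o(1)$ in $\mathcal H$. If $h_t\in\mathcal U$, Lemma 6.3 gives
$$\|h_t-h^\circ\|_{(k)}\lesssim\|F(h_t)-F(h^\circ)\|_{P_n}+\gamma\|h_t-h^\circ\|_{(k)}+A_0\mathcal E,$$
so $\|h_t-h^\circ\|_{(k)}\lesssim A_0\mathcal E$. By (3) and (9), $\|h_t-h^\circ\|_{d+3/2}\lesssim A_0/k=o(1)$, and hence $h_{t+1}\in\mathcal U$. These bounds thus hold on the whole time interval.

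Interpolating (7) between the indices $-2$ and $d+1/2$ gives $\|R(h^\circ)\|_d\lesssim\rho^{-1-1/(2d+5)}$. By (9) and (12), for small $\delta$,
$$\|h_t-f^*\|_d\lesssim A_0k^{-5/2}+\rho^{-1-1/(2d+5)}=o\big(1/(A_0k)\big).$$
Lemma 6.5 with $A\asymp A_0$ now gives $\|F(h_t)-f^*\|_0\gtrsim\rho^{-d}(A_0k)^{-5/2}\ge k_n^{-d-5/2-8\tau\delta}$. For small $\delta$, this exceeds $\varepsilon_n$ by a power of $n$. ∎

**Proof of Theorem 5.1.** Statement 1 implies statement 2. Under statement 3, $\rho\ge k_n\log^2n$ eventually, so every $t\in\mathcal T_n$ is admissible and (1) gives statement 1.

If statement 3 fails, then $\rho_n/\rho_n^*\to0$ along a subsequence. When $\rho_n\ge k_n\log^2n$, an affine target has risk $\gtrsim(\rho_n^*/\rho_n)^{2d}\varepsilon_n^2$ throughout $\mathcal T_n$ by Theorem 5.2. For the remaining $n$, Theorem 5.3 applies. So statement 2 fails. ∎

**Proof of Corollary 5.4.** For the modified law, $p$ vanishes on $[0,z_0]$ once $\rho$ is large. Then $S=S'=0$, and the proof of (1) goes through with $\mathcal E=k^{-\tau}$. Cases 1 and 2 above hold for every small $\delta$ and also for $(d,s)=(5,1)$. About $p$, they use only $p\lesssim1/\rho$ and $\int z^i|(z\partial_z)^jp|\,dz\lesssim\rho^i$, which both laws satisfy. In the Gaussian case $(d,s)=(5,1)$, the upper bound is (1). ∎

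### 6.4 Difference from Existing Theory and Proof Strategy

Yang and Li (2024) write the network as an element of $\mathcal H$ plus a uniformly negligible linearization error. At the critical scale that error is not negligible. For an affine $h$ with $b\ne0$ and $v\ne0$, Taylor expansion gives $F_z(h)-h=-c\,b(v\cdot x)^2z^{-2}+O(z^{-3})$ with $c>0$. Hence $\|F(h)-h\|_0\asymp\rho^{-2}\gg\varepsilon_n$. Our proof shows that training compensates for this error at all frequencies that it resolves.

Several ingredients have classical sources.

- The bound on $E(h)$ in Lemma 6.3 plays the role of the tangential cone condition of Hanke et al. (1995).
- The count of pairs of rays in (8) adapts the $L^2$ argument of Córdoba (1977).
- The bounds on $R$ use Moser-type estimates (Taylor, 2011) and nonlinear interpolation in the manner of Tartar (1972).
- Lemma 6.6 is a discrete form of the path-length bound used by Chizat et al. (2019) and Boix-Adserà and Littwin (2023).

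Chizat et al. (2026) also use Sobolev estimates on the sphere of neurons. They prove local convergence of the unpreconditioned mean-field flow on the population loss.

## 7. Conclusion

Under the uniform design, PGD keeps its minimax guarantee exactly down to the scale $\kappa\sqrt m\asymp\rho_n^*$, with only the exponent determined when $(d,s)=(5,1)$. The threshold is set by the focusing of small-norm neurons. Even without those neurons, cancellation along rays keeps the guarantee from reaching the mean-field regime. The lower bounds concern stopping times of the order prescribed by Yang and Li. We do not address much longer training, and we have not optimized the exponent $C_0$.

## Appendix A. Mathematical Tools

**(A1) Spherical harmonics.** On harmonics of degree $j$, the operator $\mathcal C$ acts as a scalar $c_j$. It vanishes for odd $j\ge3$, and otherwise $|c_j|\asymp(1+j)^{-d/2-1}$ (Bach, 2017, Appendix D).

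On $\mathcal X$ we have $\mathcal De(u)=\mathcal Ce(u)\,u+\nabla_{\mathcal X}\mathcal Ce(u)$. Thus $\mathcal D$ and $\mathcal D^*$ gain $d/2$ derivatives, and the nonzero eigenvalues of $T_K$ are $c_j^2(1+j(j+d-2))\asymp(1+j)^{-d}$. This gives the description of $\mathcal H$ and, with (A2), the bounds (2).

**(A2) Sobolev inequalities.** We have $H^{d/2}(\mathcal X)\subset C^{1/4}(\mathcal X)$ and $\|\Pi_\ell f\|_\infty\lesssim\ell^{(d-1)/2}\|f\|_0$. For integers $0\le i\le j$ with $j\ge1$, the Gagliardo–Nirenberg inequality is $\|\nabla^if\|_{L^{2j/i}}\lesssim\|f\|_\infty^{1-i/j}\|f\|_j^{i/j}$ (Taylor, 2011, Chapter 13, §3).

**(A3) Concentration.** The mean of $n$ i.i.d. Hilbert-space vectors of norm at most $B$ is within $CB\sqrt{u/n}$ of its expectation with probability at least $1-2e^{-u}$ (Pinelis, 1994, Theorem 3.5). For a fixed positive semidefinite matrix $G$, we have $\xi^\top G\xi\le\sigma_0^2(2\operatorname{tr}G+3u\|G\|)$ with probability at least $1-e^{-u}$ (Hsu et al., 2012).

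**(A4) Half-spaces.** For fixed $f$, the variable $\sup_w|(P_n-P)[f(x)\mathbf 1\{w\cdot x\ge0\}x]|$ has expectation $O(\|f\|_0/\sqrt n)$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By bounded differences, it exceeds its expectation by $C\|f\|_\infty\sqrt{u/n}$ with probability at most $e^{-u}$.

## Appendix B. Detailed Proofs

### B.1 Proof of Lemma 6.1

The largest eigenvalue of $T_K$ satisfies $\lambda_{\max}^2\le\iint K^2\,dP\,dP\le1/(4d)\le1/20$. Hence
$$\|J(h)\psi\|_\infty^2\le\|V_\psi\|_0^2=\langle T_K^{-1}\psi,\psi\rangle\le\lambda_{\max}^{s+1}\|\psi\|_{\mathcal H}^2\le\tfrac1{20}\|\psi\|_{\mathcal H}^2 .$$
The norm $|g|$ has a bounded density and is independent of $u=g/|g|$. Conditioning on $u$ gives, for all $h$ and $x$,
$$\Pr\big[|(g\pm V_h(g)/\rho)\cdot x|\le\delta\big]\lesssim\int\min\{1,\delta/|u\cdot x|\}\,dP(u)\lesssim\zeta(\delta).\tag{14}$$
This bounds the probability that an indicator in $J$ changes, and proves (4).

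Let $\delta=n^{-10}$. For $\|\psi\|_{\mathcal H}\le1$, the functions $T_K^{-1}\psi$ and $V_\psi$ are bounded in $C^{1/4}$. Both families therefore have sup-norm nets whose log-cardinality is polynomial in the inverse mesh. By (A4) and a union bound, with probability at least $1-1/n$, $\|\widehat V_\psi-V_\psi\|_\infty\le\delta^3\|\psi\|_{\mathcal H}$ for all $\psi$, provided $C_0$ is large.

Sandwich $\mathbf 1\{\cdot\ge0\}$ between two $\delta^{-1}$-Lipschitz functions that agree outside $[-\delta,\delta]$. In $\widehat J$, apply them to $(g_r\pm\widehat V_h(g_r)/\rho)\cdot x$. For $\|h\|_{\mathcal H}\le n$ and $\|\psi\|_{\mathcal H}\le1$, replacing $\widehat V$ by $V$ then costs $O(\delta)$.

The resulting summands, and the gap between the two sandwiching functions, are bounded. They are Lipschitz in $(V_h,V_\psi,x)$ with constant $O((n+|g_r|)/\delta)$. By Hoeffding's inequality and a union bound over nets, with probability at least $1-C/n$ their averages are uniformly within $\delta$ of their means. The mean gap is $O(\zeta(\delta))$ by (14).

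Thus $\|(\widehat J(h)-J(h))\psi\|_\infty\le n^{-9}\|\psi\|_{\mathcal H}$. Integrating from $0$ to $h$ gives $\|\widehat F(h)-F(h)\|_\infty\le n^{-8}$. Finally, $\|F(h)-y\|_{P_n}\lesssim n$ with probability at least $1-1/n$, so Lemma 4.1 gives (5). ∎

### B.2 Proof of Theorem 6.2

In this proof constants may depend on $U$. Write $V=V_h$ and $Y=(V,\nabla V)$, and let $\nu=\lceil d/2\rceil$. By (2), $\|Y\|_\infty+\|Y\|_\nu\lesssim1$. We use $\mathbb Ez^{-1}\lesssim\rho^{-1}$, $\mathbb Ez^{-2}\lesssim\rho^{-2}$, and $p\lesssim\rho^{-d}$ on $[0,z_0]$. The last fact gives the first bound in (8).

**Step 1: composition estimates.** For $z_0$ large and $|\theta|\le1/z_0$, the map
$$\Phi_\theta(u)=\frac{u+\theta V(u)}{|u+\theta V(u)|}$$
is $C^1$-close to the identity, and so is a diffeomorphism of $\mathcal X$. Let $G$ denote any smooth function of $(\theta,u,Y(u))$. The differential of $\Phi_\theta$, its inverse, its Jacobian $\mathrm{Jac}_\theta$ and $\partial_\theta\Phi_\theta$ all have this form. For every integer $j\ge0$,
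$$\|(GA)\circ\Phi_\theta^{-1}\|_j+\|G\cdot(A\circ\Phi_\theta)\|_j\lesssim\|A\|_j+\|A\|_\infty\|Y\|_j.\tag{15}$$

Indeed, by the chain rule, a derivative of order at most $j$ is a sum of bounded multiples of products $\nabla^{i_0}A\,\nabla^{i_1}Y\cdots\nabla^{i_r}Y$, with $i=i_0+\dots+i_r\le j$. Some factors are composed with $\Phi_\theta^{\pm1}$, which changes their $L^q$-norms by bounded factors. For $i\ge1$, Hölder's inequality and (A2) bound the $L^2$-norm of the product by $C\|A\|_i^{i_0/i}(\|A\|_\infty\|Y\|_i)^{1-i_0/i}$. The case $i=0$ is immediate. This proves (15).

Taking $j=\nu$, both types of operator in (15) are bounded on $H^\nu$. The adjoint of an operator of the first type is of the second type. By duality and interpolation, $A\mapsto(GA)\circ\Phi_\theta^{-1}$ is bounded on $H^a$ for $|a|\le\nu$.

**Step 2: the regular part.** Let $\mathcal P_\theta A=(A/\mathrm{Jac}_\theta)\circ\Phi_\theta^{-1}$ be the push-forward of the density $A$. Differentiating $A\circ\Phi_\theta^{-1}$ in $\theta$ gives
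$$\mathcal P_\theta A-A=\theta\,(G_1A)\circ\Phi_\theta^{-1}+\int_0^\theta(G_2\nabla A)\circ\Phi_{\theta'}^{-1}\,d\theta'.\tag{16}$$
For $z\ge z_0$ we have $J_z(h)\psi=\frac12\sum_\pm\mathcal D^*\mathcal P_{\pm1/z}V_\psi$. So Step 1 and (2) give
$$\|J_z(h)\psi-\psi\|_a\lesssim z^{-i}\|\psi\|_{a+i},\qquad i\in\{0,1\},\quad0\le a\le d/2.$$
Moreover, $R'(h)=\int_{z_0}^\infty(J_z(h)-I)\,p\,dz-\Pr[z\le z_0]\,I$. This proves (6), and shows that on $\mathcal U$,
$$\|R(h)-R(h')\|_0\lesssim\rho^{-i}\|h-h'\|_i,\qquad i\in\{0,1\}.\tag{17}$$

Next let $h\in\mathcal U$ be a polynomial. We have two formulas:
$$F_z(h)-h=\frac12\int_{-1}^1\mathcal D^*(\mathcal P_{\vartheta/z}V-V)\,d\vartheta,\qquad F_z(h)=\frac z2\sum_\pm\pm\,\mathcal C\big(\mathcal P_{\pm1/z}|u\pm V/z|-1\big).$$
The first, with (15) and (16), gives $\|F_z(h)-h\|_{j+d/2}\lesssim z^{-1}\|Y\|_j$ for every integer $j\ge0$. In the second, $|u+\theta V|/\mathrm{Jac}_\theta-1$ is a smooth function of $(u,\theta Y)$ that vanishes at $\theta Y=0$. It thus has the form $\theta GY$, and (15) gives $\|F_z(h)\|_{j+d/2+1}\lesssim\|Y\|_j$.

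Since $\|Y\|_j\lesssim\|h\|_{j+d/2+1}$, for each $i\in\{0,1\}$ there is $a'>\tau$ with $\|R(h)\|_{a'}\lesssim\rho^{-i}\|h\|_{a'+i}$. For general $h\in\mathcal U$, apply this to $\Pi_\ell h\in\mathcal U$ and use (17):
$$\|(I-\Pi_\ell)R(h)\|_0\lesssim\rho^{-i}\big(\|(I-\Pi_\ell)h\|_i+\ell^{-a'}\|\Pi_\ell h\|_{a'+i}\big).$$
Square this, multiply by $\ell^{2a}$, and sum over dyadic $\ell$. With (17), the resulting geometric series give $\|R(h)\|_a\lesssim\rho^{-i}\|h\|_{a+i}$ for $0<a\le\tau-i$, and (17) is the case $a=0$. The constant is uniform for $a\ge d/2$, and (6) covers smaller $a$. This proves the first two bounds in (7).

For the third, Taylor's formula gives
$$\langle F_z(h)-h,e\rangle=\int\Big[\frac z2\big(\mathcal Ce(u+V/z)-\mathcal Ce(u-V/z)\big)-\mathcal De(u)\cdot V\Big]dP=O\big(z^{-2}\|\mathcal Ce\|_{C^3}\big),$$
and $\|\mathcal Ce\|_{C^3}\lesssim\|e\|_2$ by (A1) and (A2).

**Step 3: the singular part.** We have $S(h)=\frac12\mathcal C(\mu_+-\mu_-)$. Here $\mu_\pm$ is the image of the measure $|w|\,p(z)\mathbf 1\{z\le z_0\}\,dz\,dP(u)$ under the map to the direction of $w=zu\pm V(u)$. Fix a sign and write $\mu=\mu_\pm$.

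A normalized Gegenbauer polynomial of degree $j$, evaluated at $\cos\theta$, is a trigonometric polynomial of degree $j$ bounded by $1$. By Bernstein's inequality it is at least $1-j\theta$. So averaging over caps of radius $1/(2\ell)$ has multipliers at least $1/2$ in all degrees up to $\ell$. Expanding the squared norm of the cap average of $\mu$ gives
$$\|\Pi_\ell\mu\|_0^2\lesssim\ell^{d-1}(\mu\otimes\mu)\{\text{angle}\le1/\ell\}\lesssim\ell^{d-1}\rho^{-2d}\,\mathcal I(1/\ell).$$
Here $\mathcal I(\delta)$ is the $dz\,dP\,dz'\,dP$-measure of the set of $(z,u,z',u')$ with $z,z'\le z_0$ and $\mathsf d(w,w')\le\delta$. The metric $\mathsf d$ is the sine of the angle between two lines.

We claim that $\mathcal I(\delta)\lesssim\delta^2$. Pairs with $\mathsf d(u,u')\le3\delta$ contribute $O(\delta^{d-1})$. For the others, $\mathsf d(u,u')\le\mathsf d(u,w')+\delta+\mathsf d(w,u')$. By symmetry, at the cost of a factor $2$, we may assume $\mathsf d(u,w')\ge\mathsf d(u,u')/3$.

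Fix $u$ and $u'$. Let $\mathsf P$ be a two-dimensional subspace containing $u$ and $V(u)$, and put $r=\operatorname{dist}(u',\mathsf P)\le\mathsf d(u,u')$. Both $|w|$ and $|w'|$ are bounded.

- Since $w\in\mathsf P$, the point $w'$ lies within $O(\delta)$ of $\mathsf P$. This confines $z'$ to an interval of length $O(\delta/r)$.
- Given $z'$, the point $w$ lies within $O(\delta)$ of the line $\mathbb Rw'$. This confines $z$ to an interval of length $O(\delta/\mathsf d(u,w'))=O(\delta/r)$.

For fixed $u$ and uniform $u'$, the variable $r^2$ has the $\mathrm{Beta}(\frac{d-2}2,1)$ law. So $\mathbb Er^{-2}=(d-2)/(d-4)$ is finite, and the claim follows.

Hence $\|\Pi_\ell\mu\|_0^2\lesssim\rho^{-2d}\ell^{d-3}$. By (A1), $\|(\Pi_{2\ell}-\Pi_\ell)S(h)\|_0^2\lesssim\rho^{-2d}\ell^{-5}$. Summing over dyadic scales proves (8). ∎

### B.3 Proof of Lemma 6.3

Give $H^{d/2}$ the norm $\|f\|_*^2=\|f\|_0^2+k_n^{-d}\|f\|_{d/2}^2$. Its reproducing kernel has diagonal
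$$O\Big(\sum_{j\ge0}\frac{(1+j)^{d-2}}{1+(j/k_n)^d}\Big)=O(k_n^{d-1})=O(n^{1/4}).$$
Apply (A3) to the empirical covariance operator in Hilbert–Schmidt norm. This gives $|\|f\|_{P_n}^2-\|f\|_0^2|\le n^{-1/5}\|f\|_*^2$ for all $f$.

On this event, the Gram matrix divided by $n^2$ has trace $O(\varepsilon_n^2)$ and norm at most $2/n$. The second part of (A3) gives $|\langle\xi,f\rangle_{P_n}|\lesssim\varepsilon_n\|f\|_*$ for all $f$.

Since $k\lesssim k_n$, (3) and (6) give $\|\psi\|_*\lesssim\|\psi\|_{(k)}$ and $\|R'(h)\psi\|_*\lesssim\gamma\|\psi\|_{(k)}$. This proves the claims about $\psi$ and about the part $R'(h)\psi$ of $E(h)\psi$.

The function $S'(h)\psi$ is a mixture of functions $\mathbf 1\{w\cdot x\ge0\}\,v\cdot x$ with $|v|=1$. Its total weight is at most
$$\Lambda\rho^{-d}\|V_\psi\|_0\lesssim\Lambda\rho^{-d}k^{d/2}\|\psi\|_{(k)}\le\gamma\|\psi\|_{(k)},$$
which bounds its sup norm. Half-spaces cut $O(n^d)$ subsets from the sample. A union bound therefore gives
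$$\sup_w\Big|\frac1n\sum_i\xi_i\mathbf 1\{w\cdot x_i\ge0\}x_i\Big|\lesssim\sqrt{\log n/n}\le\varepsilon_n,$$
which bounds its correlation with the noise. Each event used has probability at least $1-C/n$. ∎

### B.4 Proof of Lemma 6.4

In this proof the implicit constants do not depend on $U$. Let $U_0=1+\sup\{\|f\|_{d+3/2}:\|f\|_{\mathcal H}\le\mu_0\}$, and let $U\ge U_0+1$.

**The polynomial $h^\circ$.** By (7) and (11), for $h\in\mathcal U$ and $a\in\{d+3/2,\tau\}$,
$$\|\Pi_k(R(h)+S(h))\|_a\lesssim\gamma\|h\|_a+\Lambda\rho^{-d}k^{a-5/2}.\tag{18}$$
Consider the finite-dimensional ball $\{h\in\Pi_k\mathcal H:\|h\|_{d+3/2}\le U_0\}$. On this ball the right side of (18) is $O(\gamma)$ for $a=d+3/2$. Also $R(h)+S(h)$ is even. So the continuous map $h\mapsto\Pi_k(f^*-R(h)-S(h))$ preserves the ball, and Brouwer's theorem gives a fixed point $h^\circ$.

Taking $a=\tau$ in (18) gives $\|h^\circ\|_\tau\lesssim k^\tau\mathcal E$. The residual
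$$r^\circ:=F(h^\circ)-f^*=(I-\Pi_k)\big(R(h^\circ)+S(h^\circ)-f^*\big)$$
satisfies $\|r^\circ\|_0\lesssim\gamma k^{-\tau}\|h^\circ\|_\tau+\mathcal E\lesssim\mathcal E$. It is deterministic and bounded. Bernstein's inequality gives $\|r^\circ\|_{P_n}\lesssim\mathcal E$ except with probability $\exp(-ck_n^{d-1})$, and we take a union bound over $t$.

**The iterates.** We use induction on $t$. All earlier positive times are admissible, so we may assume $h_j\in\mathcal U$ and $\|h_j\|_{\mathcal H}\le n$ for $j<t$.

Put $\Delta_j=h_j-h^\circ$ and $\bar E_j=\int_0^1E(h^\circ+\vartheta\Delta_j)\,d\vartheta$. Then
$$\langle\nabla L(h_j),\psi\rangle_{\mathcal H}=\langle\Delta_j+\bar E_j\Delta_j+r^\circ-\xi,\ \psi+E(h_j)\psi\rangle_{P_n}.$$
Let $\Sigma$ be the empirical covariance operator on $\mathcal H$, and let $\Gamma=\Sigma+I/t$. Then $0\le\eta\Sigma\le I$ and $\|\psi\|_{(k)}\asymp\|\Gamma^{1/2}\psi\|_{\mathcal H}$. By (5) and Lemma 6.3,
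$$\Delta_{j+1}=(I-\eta\Sigma)\Delta_j+\Gamma^{1/2}(\beta+\beta_j),$$
$$\|\beta\|_{\mathcal H}\lesssim\mathcal E,\qquad\|\beta_j\|_{\mathcal H}\lesssim\gamma(\|\Delta_j\|_{(k)}+\mathcal E)+n^{-4}.$$
The term $\beta$ comes from $\langle r^\circ-\xi,\psi\rangle_{P_n}$ and does not depend on $j$.

For $j\le t$, spectral calculus gives
$$\|\Gamma^{1/2}(I-\eta\Sigma)^j\|\lesssim(j+1)^{-1/2},\qquad \|\Gamma(I-\eta\Sigma)^j\|\lesssim(j+1)^{-1},\qquad \Big\|\Gamma\sum_{i<j}(I-\eta\Sigma)^i\Big\|\lesssim1.$$
Since $\|\Delta_0\|_{\mathcal H}\lesssim\sqrt t\,\mathcal E$, unrolling the recursion yields
$$\|\Delta_j\|_{(k)}\lesssim\frac{\sqrt t\,\mathcal E}{\sqrt{j+1}}+\gamma\sum_{i<j}\frac{\|\Delta_i\|_{(k)}}{j-i}.$$
We have $\sum_{i<j}(i+1)^{-1/2}(j-i)^{-1}\lesssim(j+1)^{-1/2}\log(2t)$. So $X=\max_{j\le t}\sqrt{j+1}\,\|\Delta_j\|_{(k)}$ satisfies $X\lesssim\sqrt t\,\mathcal E+\gamma\log(2t)X$. Absorbing the last term gives $\|\Delta_t\|_{(k)}\lesssim\mathcal E$.

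It follows that $\|h_t\|_{\mathcal H}\lesssim\sqrt t=o(n)$. By (3) and (9), $\|\Delta_t\|_{d+3/2}\le C_3$ with $C_3$ independent of $U$. Choosing $U=U_0+C_3+1$, and then $C_1$, closes the induction. ∎

### B.5 Proof of Lemma 6.5

Write $V_{f^*}(u)=bu+v$. Since $F(-h)=-F(h)$, we may assume $b>0$. Note that $b\le\|V_{f^*}\|_0\le\mu_0\le z_0/2$. By (2), we can choose $c_2$ so that $\|V_h-V_{f^*}\|_\infty\le|v|/(4\ell)$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. With $\mathsf d$ as in Section B.2, define the even functions
$$\varphi(w)=|w|\,\chi\big(\ell^2\mathsf d(w,v)^2\big),\qquad e=\mathcal C^{-1}\varphi .$$
Then $\|\varphi\|_{L^1(P)}\lesssim\ell^{1-d}$ and $\|e\|_0\asymp\|\varphi\|_{d/2+1}\lesssim\ell^{3/2}$.

**The focus.** We have
$$2\langle S(h),e\rangle=\int_0^{z_0}\!\!\int\big[\varphi(zu+V_h(u))-\varphi(zu-V_h(u))\big]\,dP(u)\,p(z)\,dz.$$
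If $|z-b|\le|v|/(4\ell)$, then $zu-V_h(u)$ is within $|v|/(2\ell)$ of $-v$ for every $u$, so $\varphi(zu-V_h(u))\ge|v|/2$. Also $p\gtrsim\rho^{-d}$ on $[b/2,2b]$.

On the other hand, $zu+V_h(u)=(z+b)u+v+O(1/\ell)$. This point lies in the support of $\varphi$ only if $\mathsf d(u,v)\lesssim1/\ell$. For large $C_2$ we conclude that
$$-\langle S(h),e\rangle\ge\rho^{-d}(c\ell^{-1}-C\ell^{1-d})\gtrsim\rho^{-d}/\ell.$$

**The smooth part.** Let $f=h+R(h)-f^*=F(h)-f^*-S(h)$. Split the even part of $f$ into dyadic frequency blocks $f^{(j)}$, $j=1,2,4,\dots$.

For $j\le k$, the second expression for $f$ and (8) give $\|f^{(j)}\|_0\lesssim A\rho^{-d}j^{-5/2}$. For $j>k$, the first expression and (7) give $\|f^{(j)}\|_0\lesssim(k/j)^\tau A\rho^{-d}k^{-5/2}$. By (A1) and (A2),
$$|\langle f,e\rangle|\le\sum_j\|\mathcal C^{-1}f^{(j)}\|_\infty\|\varphi\|_{L^1(P)}\lesssim\ell^{1-d}\sum_jj^{d+1/2}\|f^{(j)}\|_0\lesssim A\Big(\frac k\ell\Big)^{d-2}\frac{\rho^{-d}}\ell .$$
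For large $C_2$, this is at most half of $|\langle S(h),e\rangle|$. Hence $|\langle F(h)-f^*,e\rangle|\gtrsim\rho^{-d}/\ell$. Dividing by $\|e\|_0$ finishes the proof. ∎

### B.6 Proof of Lemma 6.6

Let $\delta_j=\|h_{j+1}-h_j\|_{\mathcal H}$. The hypothesis gives $\langle\nabla Q(h_j),h_{j+1}-h_j\rangle_{\mathcal H}\le(\omega^2-\delta_j^2)/(2\eta)$. Expanding the square in $Q$ and using (4),
$$Q(h_{j+1})-Q(h_j)\le\frac{\omega^2-\delta_j^2}{2\eta}+\frac{\delta_j^2}{40}+C\sqrt{Q(h_j)}\,\delta_j\zeta(\delta_j).$$
Here $1/(2\eta)>1/16$, and $\delta_j\zeta(\delta_j)\lesssim(\delta_j^2+\omega^2)\log n$. As long as $Q(h_j)\le\log^{-5/2}n$, it follows that $Q(h_{j+1})\le Q(h_j)-c\delta_j^2+C\omega^2$.

Since $Q_*\le\log^{-3}n$, that condition persists by induction. Summing gives $Q(h_t)+\sum_j\delta_j^2\lesssim Q_*$. The Cauchy–Schwarz inequality then bounds $\|h_t-h_{t_1}\|_{\mathcal H}$. ∎

### B.7 Proof of Lemma 6.7

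Write $f_0(x)=v\cdot x/2$, $\hat w=w/|w|$ and $\phi(w)=\hat w\cdot\hat v$. Let $\chi\ne0$ be smooth, even, and supported in $[-1/2,1/2]$. Set
$$\varphi(w)=|w|\,\chi(\phi(w))\cos(\ell\phi(w)),\qquad e=c\,\ell^{-\tau-d/2-1}\mathcal C^{-1}\varphi .$$
Differentiation and interpolation give $\|\varphi\|_a\lesssim\ell^a$ for $a\ge0$, and $\|\varphi\|_1\gtrsim\ell$ for large $\ell$. By log-convexity of Sobolev norms, $\|\varphi\|_a\asymp\ell^a$ for $a\ge1$. With $c$ small, (A1) gives the stated norms of $e$.

We have
$$\langle J(h)\psi,e\rangle=\frac12\sum_\pm\int V_\psi(u)\cdot\int_0^\infty\mathcal De(zu\pm V_h(u))\,p(z)\,dz\,dP(u).$$
Each component of $\mathcal De$ is the real part of $a(\hat w)\exp(\mathrm i\ell\phi)$, where $a$ is supported in $\{|\phi|\le1/2\}$ and has derivatives bounded uniformly in $\ell$. For small $c_3$, the vector $v'=\pm V_h(u)$ satisfies $|v'|\asymp1$ and $|v'\cdot\hat v|\ge0.9|v'|$. It suffices to prove that, along $w=zu+v'$,
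$$\Big|\int_0^\infty p(z)\,a(\hat w)\exp(\mathrm i\ell\phi(w))\,dz\Big|\le C_r(\rho/\ell)^r.\tag{19}$$

If this line passes through the origin, then $|\phi|\ge0.9$ on it and the integrand vanishes. Otherwise let $\mathsf X=z|w|\partial_z$. Using $zu=w-v'$, we compute
$$\mathsf X\hat w=-v'+(v'\cdot\hat w)\hat w,\qquad z\partial_z|w|=|w|-v'\cdot\hat w.$$
Thus $\mathsf X$ maps smooth functions of $\hat w$ to smooth functions of $\hat w$. On the support of $a$ we have $|\mathsf X\phi|\ge0.4|v'|$.

One integration by parts replaces an amplitude $\alpha$ by $\mathrm i\ell^{-1}\partial_z(z|w|\alpha/\mathsf X\phi)$. The boundary terms vanish because of the factor $z$ and the decay of $p$. After $r$ steps, the amplitude is a finite sum of terms
$$\ell^{-r}\,|w|^i\,(z\partial_z)^jp(z)\,a_{ij}(\hat w),\qquad0\le i,j\le r,$$
with uniformly bounded $a_{ij}$. Since $\int z^i|(z\partial_z)^jp|\,dz\lesssim\rho^i$ and $\rho\ge\rho_0$, this proves (19). ∎
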